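# MINIMUM COST MULTIFLOWS WITH BOUNDED DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov showed that minimum-cost maximum multiflows in undirected networks with integral capacities have bounded denominators exactly when the commodity graph $H$ (without isolated vertices) is complete multipartite. Without costs, bounded denominators are possible for a much larger class, the graphs with Karzanov's property (P). We determine, for every $H$, the factor by which the cost has to grow if the denominators of a maximum multiflow are to be bounded. This factor is 1 for complete multipartite graphs, exactly 2 for all other graphs with (P), and infinite for the rest. For multiflows weighted by a rational metric, it is 1, 2 or infinite according as the tight span of the metric has dimension 1, 2 or more.

The upper bound comes from a new half-integrality theorem, proved by enlarging the space of dual potentials to a building. For a fixed $H$ with (P) we also give a polynomial algorithm that finds half-integral capacities which carry a maximum multiflow and cost at most twice the optimum. Under the Unique Games Conjecture, 2 is the best possible approximation ratio when such an $H$ is not complete multipartite.

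## 1. Introduction

A *network* is a quadruple $N=(G,T,c,a)$. Here $G$ is a finite undirected graph with vertex-set $VG$ and edge-set $EG$, $T\subseteq VG$ is a set of *terminals*, and $c$ and $a$ are nonnegative *integer-valued* capacities and costs on $EG$. We write $ac$ for $\sum_e a(e)c(e)$, and $\xi^+$ for $\max\{\xi,0\}$. A function $g$ is *$1/k$-integral* if $kg$ is integer-valued.

A *multiflow* $f$ assigns nonnegative numbers to the simple paths joining distinct terminals, so that

$$\zeta^f(e):=\sum(f(P)\mid e\in P)\le c(e)\quad\text{for all } e\in EG. \tag{1}$$

Its *cost* is $a(f):=a\zeta^f$. Given nonnegative weights $\mu(st)$ on the pairs of terminals, its *value* is $v(f):=\sum_P\mu(s_Pt_P)f(P)$, where $s_P,t_P$ are the ends of $P$. Let $\nu(c)$ be the largest value of a multiflow. A multiflow of this value is called *maximum*. We consider the problem

(2) *find a maximum multiflow of minimum cost,*

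and denote its optimal cost by $\operatorname{opt}(N)$.

Two kinds of weights are treated.

- The weight $\mu_H$ of a *commodity graph* $H$ on $T$ is 1 on the edges of $H$ and 0 elsewhere. We always assume that $H$ has no isolated vertices.
- The weight $\mu$ may be a rational *metric* on $T$. Its *dimension* is that of its tight span [Dr]. The metrics of dimension 1 are the tree metrics.

Karzanov [Ka1] proved that (2) has a half-integral solution when $H$ is complete multipartite. For every other $H$, no denominator suffices for all networks (see [Ka1], [Ka3]). For integer multiflows with costs and tree metrics as weights, see Hirai and Pap [HP].

Without costs the boundary lies elsewhere. Consider the property

(P) *any three distinct, pairwise intersecting maximal stable sets $A,B,C$ of $H$ satisfy $A\cap B=B\cap C=C\cap A$.*

We call $\mu$ *flat* if it is either $\mu_H$ for some $H$ with (P), or a rational metric of dimension at most 2. For a weight of either kind that is not flat, maximum multiflows need unbounded denominators ([Ka2], [Hi1]). The converse is a theorem of Hirai [Hi3]:

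(3) *if $\mu$ is flat and $c$ is even, then there is a $1/12$-integral maximum multiflow.*

So there is a large class of weights for which maximum multiflows with bounded denominators exist, but cheapest ones need not. How expensive must they be? Multiplying an optimal solution by a factor below 1 and then rounding is of no use, because the value must remain exactly $\nu(c)$.

Define the *price* $\rho(\mu)$ as the infimum of the numbers $\rho$ with the following property: for some $k$, every network has a $1/k$-integral maximum multiflow of cost at most $\rho\operatorname{opt}(N)$. Our main result determines the price.

**Theorem 1.** (i) *For a commodity graph $H$, the price $\rho(\mu_H)$ is 1 if $H$ is complete multipartite, 2 if $H$ has (P) but is not complete multipartite, and $\infty$ otherwise.*

(ii) *For a rational metric $\mu$, the price $\rho(\mu)$ is 1, 2 or $\infty$ according as the dimension of $\mu$ is 1, 2 or at least 3.*

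*For every flat $\mu$, each network has a $1/48$-integral maximum multiflow of cost at most $2\operatorname{opt}(N)$.*

The new case is that of price 2. For it we need an upper bound and a lower bound. The upper bound follows from a statement that does not mention costs.

**Theorem 2.** *Let $\mu$ be flat, and let $f$ be any multiflow. Then there are half-integral functions $c_i$ with $0\le c_i\le c$, and finitely many positive numbers $\lambda_i$ with sum 1, such that*
$$\sum_i\lambda_ic_i\le 2\zeta^f\qquad\text{and}\qquad\sum_i\lambda_i\nu(c_i)\ge v(f).$$

Call $c'$ a *carrier* if $0\le c'\le c$ and $\nu(c')=\nu(c)$. Thus $\operatorname{opt}(N)$ is the least cost $ac'$ of a carrier. If $f$ solves (2), then all the $c_i$ in Theorem 2 are carriers, and one of them costs at most $2\operatorname{opt}(N)$. Applying (3) to $4c_i$ gives the last assertion of Theorem 1. The proof of Theorem 2 itself does not use (3).

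**Theorem 3.** *Let $\mu$ be either $\mu_H$ with $H$ not complete multipartite, or a rational metric of dimension at least 2. Fix an integer $k\ge1$ and $\varepsilon>0$.*

(i) *There is a network in which every $1/k$-integral carrier, and hence every $1/k$-integral maximum multiflow, costs more than $(2-\varepsilon)\operatorname{opt}(N)$.*

(ii) *If the Unique Games Conjecture holds, then it is NP-hard to approximate the least cost of a $1/k$-integral carrier, or of a $1/k$-integral maximum multiflow, within the factor $2-\varepsilon$.*

**Theorem 4.** *For every fixed $H$ with (P), a half-integral carrier for $\mu_H$ of cost at most $2\operatorname{opt}(N)$ can be found in deterministic polynomial time.*

Rounding this carrier up gives an integral one of cost at most $4\operatorname{opt}(N)$. For unit capacities, this is a 4-approximation for the cheapest subgraph that retains the maximum multiflow value.

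Our approach to Theorem 2 is suggested by the case of two commodities, where it is easy. Replace the flows $f_1,f_2$ by $g=f_1+f_2$ and $h=f_1-f_2$, as in [Sa]. The load of an edge is $\max\{|g|,|h|\}$. If we charge for $|g|+|h|$ instead, we lose at most a factor 2, and the problem splits into two ordinary flow problems.

For a general flat weight we use the dual form of this charge. The difference of two potentials has two components $\delta_1\ge\delta_2\ge 0$, and an edge $e$ contributes
$$c(e)\big((\delta_1-a(e))^++(\delta_2-a(e))^+\big)$$
to the dual objective. We need this expression to be convex, and we achieve that by enlarging the usual space of potentials to a building. The dual then reduces to linear systems with at most two variables per row, as does the dual problem in [Ka1]. Finally, an argument of Edmonds and Giles [EG] transfers half-integrality to the primal side.

Two-dimensional complexes of potentials are due to Karzanov [Ka4] and Hirai [Hi2], and buildings have been used for multiflow duals by Hirai (see [Hi4]). Our enlargement is a free construction in the manner of Tits [Ti1]. The algorithm follows Hamada and Hirai [HH] in using a proximal point method on a CAT(0) space.

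Section 2 contains the geometry, and Sections 3 and 4 prove Theorem 2. Section 5 proves Theorem 3 and completes the proof of Theorem 1. Section 6 describes the algorithm. We do not treat weights outside the two kinds above, and the algorithm is given only for commodity graphs.

## 2. Distances in buildings

Let $W$ be one of two reflection groups of the plane with coordinates $(\alpha,\beta)$.

- In the *finite* case the mirrors are the lines $\alpha=0$, $\beta=0$ and $\alpha=\pm\beta$.
- In the *affine* case they are the lines on which one of $\alpha,\beta,\alpha+\beta,\alpha-\beta$ is an integer.

Every element of $W$ is a signed permutation of the coordinates followed by an integral translation. The mirrors cut the plane into closed *chambers*. The fundamental chamber is given by $\alpha\ge\beta\ge0$, together with $\alpha+\beta\le1$ in the affine case.

A *building* $X$ of type $W$ is a complex covered by copies of this subdivided plane, called *apartments*. We do not require thickness or local finiteness. In the finite case we regard $X$ as a cone, whose chambers are sectors. We use the following standard facts (see [AB, Chapters 4 and 5]).

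- Any two chambers lie in a common apartment. If two apartments contain points $x$ and $y$, then one element of $W$ takes the coordinates of $x$ and $y$ in the first to their coordinates in the second.
- For a chamber $C$ of an apartment $A$ there is a *retraction* $\tau:X\to A$. It fixes $A$, and maps every apartment containing $C$ onto $A$ by an element of $W$.
- Among the chambers sharing a given side $S$, exactly one is mapped by $\tau$ into the half-plane that contains $C$ and is bounded by the mirror through $\tau(S)$.

Each point $x\in X$ corresponds to a unique point $\bar x$ of the fundamental chamber. We call the entries of $\bar x$ the *coordinates* of $x$. For chambers $C,C'$ there is $w\in W$ such that, in a common apartment,

$$x-y=\bar x-w\bar y\quad\text{for all } x\in C,\ y\in C'. \tag{4}$$

Let $\delta_1(x,y)\ge\delta_2(x,y)$ be the absolute values of the two entries of this vector, and put
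$$d:=\delta_1+\delta_2,\qquad d_E:=(\delta_1^2+\delta_2^2)^{1/2}.$$
Thus $\delta_1$, $d$ and $d_E$ are the $\ell_\infty$-, $\ell_1$- and $\ell_2$-distances in a common apartment. A *segment* is an affine map of $[0,1]$ into an apartment.

The next two statements belong to the theory of vector-valued distances in buildings (cf. [KLM]). We include proofs.

**(2.1)** *Each of $\delta_1,d,d_E$ satisfies the triangle inequality and is not increased by retractions.*

*Proof.* Let $D$ be one of these distances and $\|\cdot\|$ the corresponding norm. A retraction $\tau$ maps a segment from $x$ to $y$ to a polygonal line of length $D(x,y)$. Hence $\|\tau x-\tau y\|\le D(x,y)$. If the chamber $C$ defining $\tau$ contains $u$, then
$$D(u,y)=\|u-\tau y\|\le\|u-\tau x\|+\|\tau x-\tau y\|\le D(u,x)+D(x,y).\quad\bullet$$

**(2.2)** *For any segments $x(t)$ and $y(t)$, the functions $\delta_1(x(t),y(t))$ and $d(x(t),y(t))$ are convex.*

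*Proof.* Let $D$ and $\|\cdot\|$ be as above, and put $\varphi(t):=D(x(t),y(t))$. By (4), $D$ is continuous on the product of any two apartments. So we may perturb the ends of each segment within its apartment. We therefore assume that the segments avoid the vertices of $X$, cross mirrors transversally, and never cross at the same moment.

Between crossings, $\varphi$ is convex by (4). Suppose that $x(t)$ crosses a side $S$ at the moment $t_0$, while $y(t_0)$ is interior to a chamber $C$. Let $\tau$ be a retraction defined by $C$, and let $\sigma$ be the reflection in the mirror through $\tau(S)$. Near $t_0$ we have $\varphi(t)=\|\tau x(t)-y(t)\|$. Let $u(t)$ be the affine map that agrees with $\tau x(t)$ just before $t_0$.

If the two chambers visited by $x(t)$ have different images, then $\tau x(t)=u(t)$ near $t_0$, and $\varphi$ is convex there.

Otherwise $\tau x(t)=\sigma u(t)$ just after $t_0$, and the mirror separates the common image from $C$. Now, if points $p$ and $y$ lie on the same side of the mirror, then $\|p-y\|\le\|\sigma p-y\|$. Indeed, $p-y$ is a convex combination of the vector $\sigma p-y$ and its reflected copy, and these have equal norms. Therefore, near $t_0$,
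$$\varphi(t)=\max\{\|u(t)-y(t)\|,\ \|\sigma u(t)-y(t)\|\},$$
which is again convex. •

## 3. Half-integral capacities

A *model* of $\mu$ consists of a building $X$, points $o$ and $x_s$ $(s\in T)$ with rational coordinates, and nonnegative rationals $r$ and $r_s$ $(s\in T)$, with two properties:

(5) *$d(x_s,x_t)\ge r_s+r_t+\mu(st)$ whenever $\mu(st)>0$;*

(6) *if $m$ is a semimetric on a finite set $V\supseteq T$ with $m(s,t)\ge\mu(st)$ for all distinct $s,t\in T$, then there is a map $\pi:V\to X$ such that, for all $u,v\in V$ and $s\in T$,*
$$d(\pi(u),\pi(v))\le m(u,v),\qquad d(o,\pi(v))\le r,\qquad d(x_s,\pi(s))\le r_s.$$

In this section we prove the conclusion of Theorem 2 for every weight that has a model. Models are constructed in Section 4.

A *potential* is any map $\pi:VG\to X$. For an edge $e=uv$ write $\delta_i^\pi(e):=\delta_i(\pi(u),\pi(v))$. Put $\Lambda:=1+\sum_ec(e)$, and define the penalty
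$$R(\pi):=\Lambda\sum_{s\in T}\big(d(x_s,\pi(s))-r_s\big)^++\Lambda\sum_{v\in VG}\big(d(o,\pi(v))-r\big)^+ .$$
For a vector $z$ in the box $0\le z\le2c$, put

$$L(z,\pi):=R(\pi)+\sum_e\Big(\min\{z(e),c(e)\}\,\delta_1^\pi(e)+(z(e)-c(e))^+\,\delta_2^\pi(e)\Big), \tag{7}$$

and let $F(z):=\inf_\pi L(z,\pi)$. The function $F$ is our substitute for the maximum multiflow value.

**(3.1)** (i) $F(z)\le\nu(\min\{z,c\})$. (ii) *$F(2\zeta^f)\ge v(f)$ for every multiflow $f$.*

*Proof.* (i) Put $c':=\min\{z,c\}$. By linear programming duality there are edge lengths $l\ge0$ with $c'l=\nu(c')$ and $\operatorname{dist}_l(s,t)\ge\mu(st)$ for all distinct $s,t\in T$. Apply (6) to $m:=\min\{\operatorname{dist}_l,\max\mu\}$. The resulting potential has $R(\pi)=0$ and $\delta_1^\pi+\delta_2^\pi\le l$. Since $(z-c)^+\le c'$, we obtain $L(z,\pi)\le c'l$.

(ii) For $z=2\zeta^f$, the two coefficients of an edge $e$ in (7) have sum $2\zeta^f(e)$, and the first is at least $\zeta^f(e)$. Using $\delta_1\ge\delta_2$ and (2.1), we get
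$$L(z,\pi)\ge R(\pi)+\sum_e\zeta^f(e)\big(\delta_1^\pi(e)+\delta^\pi_2(e)\big)\ge R(\pi)+\sum_Pf(P)\,d(\pi(s_P),\pi(t_P)).$$
By (5) and (2.1),
$$d(\pi(s),\pi(t))\ge\mu(st)-\big(d(x_s,\pi(s))-r_s\big)^+-\big(d(x_t,\pi(t))-r_t\big)^+ .$$
The paths ending at any one terminal carry at most $\Lambda$ units of flow. Hence $R(\pi)$ covers the subtracted terms, and $L(z,\pi)\ge v(f)$. •

For $b\in\mathbf R^{EG}$ define

$$\Phi_b(\pi):=\max_{0\le z\le 2c}\big(L(z,\pi)-bz\big)=R(\pi)+\sum_ec(e)\Big((\delta_1^\pi(e)-b(e))^++(\delta_2^\pi(e)-b(e))^+\Big). \tag{8}$$

The last bracket can also be written as

$$\max\{0,\ \delta_1^\pi(e)-b(e),\ \delta_1^\pi(e)+\delta_2^\pi(e)-2b(e)\}. \tag{9}$$

We join two potentials by moving every vertex along a segment. By (2.2), the functions $R$, $\delta^\pi_1(e)$ and $\delta^\pi_1(e)+\delta^\pi_2(e)$ are convex along this path. By (9), so is $\Phi_b$.

A *cell* is the set of potentials obtained by prescribing, for each vertex $v$, a chamber that contains $\pi(v)$. Through coordinates, a cell is a pointed polyhedron in $\mathbf R^{2|VG|}$.

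**(3.2)** *The function $F$ is concave and piecewise linear, with finitely many pieces. For every $b$,*
$$M(b):=\max_{0\le z\le2c}\big(F(z)-bz\big)=\min_\pi\Phi_b(\pi).$$

*Proof.* Let $\Pi$ be the set of potentials with $d(o,\pi(v))\le r+\nu(c)$ for all $v$. Outside $\Pi$ we have $R(\pi)>\nu(c)$. So, by the proof of (3.1)(i), the infimum defining $F$ may be taken over $\Pi$.

Call $(R(\pi),\delta_1^\pi,\delta_2^\pi)$ the *profile* of $\pi$. On a cell, the profile is a piecewise linear function of the coordinates. This function is determined by the elements $w$ in (4) for the pairs of chambers involved, including fixed chambers that contain $o$ and the $x_s$. All these distances are bounded on $\Pi$, so only finitely many $w$ occur. Consequently the profiles of the members of $\Pi$ form a finite union of polytopes. Let $Z$ be their convex hull.

Both $L(z,\cdot)$ and $\Phi_b$ depend only on the profile, and formulas (7) and (8) extend them to $Z$. The function $L$ is linear on $Z$. It is concave and piecewise linear in $z$, because $\delta_1\ge\delta_2$. Hence $F(z)$ is the minimum of $L(z,\cdot)$ over the finitely many vertices of $Z$, which proves the first assertion. By the minimax theorem, $M(b)$ is the minimum of $\Phi_b$ over $Z$.

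A point of $Z$ is a convex combination of finitely many profiles. Combine the corresponding potentials, two at a time, along segments. We get a potential $\pi$ for which none of $R$, $\delta_1(e)$ and $\delta_1(e)+\delta_2(e)$ exceeds its value at that point of $Z$. By (9), some potential therefore has $\Phi_b(\pi)\le M(b)$. The reverse inequality holds for every potential, since $F\le L(\cdot,\pi)$. •

**(3.3)** *Suppose that $b$, the numbers $r,r_s$ and the coordinates of $o,x_s$ are $1/k$-integral. Then on every cell $\Phi_b$ attains its minimum at a potential with $1/(2k)$-integral coordinates. This minimum is a multiple of $1/(2k)$.*

*Proof.* Fix the cell. By (4), each of the two entries of $\pi(u)-\pi(v)$ has the form $\pm\xi\pm\xi'+j$. Here $\xi$ is a coordinate of $\pi(u)$, $\xi'$ is a coordinate of $\pi(v)$, and $j$ is an integer.

The bracket in (8) is symmetric in the two entries, so it does not matter which of them is larger in absolute value. It can fail to be linear only where an entry equals $0$ or $\pm b(e)$. Each term of $R$ involves just the two coordinates of one vertex. Thus the cell is bounded, and is cut into pieces on which $\Phi_b$ is affine, by hyperplanes of the forms

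$$\xi=\gamma\qquad\text{and}\qquad\xi\pm\xi'=\gamma,\qquad\text{with } k\gamma\in\mathbf Z. \tag{10}$$

Since $\Phi_b\ge0$, the minimum is attained at a vertex of some piece. This vertex is the unique solution of a system of equations (10).

Join two variables if they occur in a common equation. In each component, a spanning tree expresses every variable as $\pm\xi_0$ plus a multiple of $1/k$, for one variable $\xi_0$. One further equation determines $\xi_0$ or $2\xi_0$ as a multiple of $1/k$. So the vertex is $1/(2k)$-integral. The assertion on the value follows, because $c$ and $\Lambda$ are integral. •

Consider the pointed polyhedron
$$Q:=\{(z,t)\mid 0\le z\le2c,\ t\le F(z)\}.$$
Call $z$ *extreme* if $(z,F(z))$ is a vertex of $Q$.

**(3.4)** *Every extreme $z$ is half-integral.*

*Proof.* There is a nonempty open set of vectors $b$ for which $M(b)=F(z)-bz$. Choose a rational $b$ in this set. Let $\chi_e$ be the unit vector of an edge $e$. Choose $k$ as in (3.3), so large that all the vectors $b+\chi_e/k$ also lie in the set. By (3.2) and (3.3),
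$$z(e)/k=M(b)-M(b+\chi_e/k)$$
is a multiple of $1/(2k)$. •

Now let $f$ be a multiflow. By (3.1)(ii), the point $(2\zeta^f,v(f))$ lies in $Q$. So there are extreme vectors $z_i$ and positive numbers $\lambda_i$ with sum 1 such that

$$\sum_i\lambda_iz_i=2\zeta^f\qquad\text{and}\qquad\sum_i\lambda_iF(z_i)\ge v(f). \tag{11}$$

By (3.4) and (3.1)(i), the functions $c_i:=\min\{z_i,c\}$ are as required in Theorem 2.

*Remark.* For a rational tree metric the same proof gives the factor 1. After scaling $\mu$, let $X$ be a finite tree with unit edges that realizes it. Take $r_s=0$, let $o$ be any vertex, and let $r$ be the diameter. The chambers are the edges of the tree, $\delta_1$ is the tree distance, and $\delta_2=0$. Convexity (2.2) and the extension property (6) are standard for trees. Use the box $0\le z\le c$. Then (3.1)(ii) becomes $F(\zeta^f)\ge v(f)$, and we obtain a half-integral carrier of cost $\operatorname{opt}(N)$.

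## 4. Construction of models

A *generalized quadrangle* is a bipartite graph of diameter 4 and girth 8 in which every vertex has degree at least 2. The vertices of the two colours are called *points* and *lines*. Two lines are *opposite* if they are at distance 4.

The cone over such a graph is a building of the finite type, and its apartments are the cones over the 8-cycles [AB, Chapter 4]. In the sector over an edge, the ray $\beta=0$ corresponds to the point and the ray $\alpha=\beta$ to the line.

To *join* two vertices of different colours at distance at least 5 (possibly infinite) means to connect them by a path of length 3 with new inner vertices. This creates no cycle shorter than 8. It also gives no two old vertices a new common neighbour.

**(4.1)** *A bipartite graph of girth 8 in which any two vertices of different colours are at distance at most 3 is a generalized quadrangle. Every finite bipartite graph without cycles shorter than 8 extends to a generalized quadrangle in which no two old vertices acquire a new common neighbour.*

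*Proof.* In the first assertion the diameter is clearly 4. Suppose that some vertex has a single neighbour $u$. Then all vertices of the colour of $u$ are within distance 2 of $u$, so all vertices are within distance 3 of $u$. Since there is no cycle shorter than 8, the graph is a tree, a contradiction.

For the second assertion, add a disjoint 8-cycle. Then perform countably many joins, so that every pair of vertices of different colours is eventually within distance 3. •

**Commodity graphs.** Let $H$ have (P). For $s\in T$ let $\ell_s$ be the family of maximal stable sets containing $s$. For distinct $s,t$, the pair $st$ is an edge of $H$ if and only if $\ell_s\cap\ell_t=\emptyset$. Let $\Delta_0$ be the incidence graph whose points are the maximal stable sets and whose lines are the distinct families $\ell_s$.

The graph $\Delta_0$ has no 4-cycle. Indeed, let $s,t\in A\cap B$ with $A\ne B$. By (P), any further maximal stable set $C$ containing $s$ has $A\cap C=A\cap B$, so it contains $t$. By symmetry, $\ell_s=\ell_t$.

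Nor has $\Delta_0$ a 6-cycle. Such a cycle would give distinct pairwise intersecting sets $A,B,C$, and terminals $s\in A\cap B$ and $t\in B\cap C$ with $\ell_s\ne\ell_t$. But (P) gives $t\in A\cap B$, whence $\ell_s=\ell_t$.

Let $\Delta$ be any generalized quadrangle that extends $\Delta_0$ without new common neighbours. Then

(12) *$\ell_s$ and $\ell_t$ are opposite in $\Delta$ if and only if $st$ is an edge of $H$.*

Let $X$ be the cone over $\Delta$, with apex $o$. For a line $\ell$, let $x_\ell$ be the point with coordinates $(1,1)$ on the ray of $\ell$. Put
$$x_s:=x_{\ell_s},\qquad r_s:=3/2,\qquad r:=1/2 .$$

**(4.2)** *These data form a model of $\mu_H$.*

*Proof.* Opposite lines $\ell,\ell'$ have $d(x_\ell,x_{\ell'})=4$. So (5) follows from (12).

Let $\theta_\ell(x)$ be the scalar product of $x$ and $x_\ell$ in a common apartment. Suppose that $x$ has coordinates $(\alpha,\beta)$ in the sector over an edge $p\ell_1$. Then

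$$\theta_\ell(x)=\begin{cases}\alpha+\beta&\text{if }\ell=\ell_1,\\ \alpha-\beta&\text{if }\ell\ne\ell_1\text{ is adjacent to }p,\\ \beta-\alpha&\text{if }\ell\ne\ell_1\text{ shares with }\ell_1\text{ a neighbour other than }p,\\ -\alpha-\beta&\text{if }\ell\text{ is opposite to }\ell_1.\end{cases}\tag{13}$$

On the ball $d(o,x)\le1$ we have $\theta_\ell(x)=2-d(x,x_\ell)$. So, by (2.1), points $x,y$ of this ball satisfy

$$\theta_\ell(x)+\theta_{\ell'}(x)\le0\ \text{ for opposite }\ell,\ell',\qquad d(x,y)=\max_\ell\big(\theta_\ell(x)-\theta_\ell(y)\big). \tag{14}$$

The maximum is attained at one of the four lines of an apartment containing $x$ and $y$.

**Claim.** *Let $\omega$ be a function on the lines, taking finitely many values in $[-\infty,1/2]$. Suppose that $\omega(\ell)+\omega(\ell')\le0$ for all opposite $\ell,\ell'$. Then some $x$ with $d(o,x)\le1/2$ satisfies $\theta_\ell(x)\ge\omega(\ell)$ for all $\ell$.*

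If $\omega\le0$, take $x=o$. Otherwise let $\ell_1$ have the largest value $\omega_1>0$. Let $\omega_2$ be the maximum of $0$ and the values on all other lines. If $\omega_2>0$, choose $\ell_2\ne\ell_1$ with $\omega(\ell_2)=\omega_2$. This line is not opposite to $\ell_1$, and we let $p$ be their common neighbour. If $\omega_2=0$, let $p$ be any neighbour of $\ell_1$.

Take $x$ in the sector over $p\ell_1$, with $\alpha+\beta=\omega_1$ and $\alpha-\beta=\omega_2$. The required inequality is immediate in the first, second and fourth cases of (13). In the third case we need $\omega(\ell)\le-\omega_2$. This is clear if $\omega_2=0$. If $\omega_2>0$, then $\ell$ is opposite to $\ell_2$, since $\Delta$ has no cycle shorter than 8. The Claim follows.

To prove (6), put
$$\psi_v(\ell):=\max\{1/2-m(s,v)\mid s\in T,\ \ell_s=\ell\},$$
where an empty maximum is $-\infty$. We define $\pi$ one vertex at a time. On the set $U$ of vertices already treated we maintain
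$$d(\pi(u),\pi(u'))\le m(u,u'),\qquad d(o,\pi(u))\le1/2,\qquad\theta_\ell(\pi(u))\ge\psi_u(\ell).$$
For a new vertex $v$, let $\omega(\ell)$ be the maximum of $\psi_v(\ell)$ and the numbers $\theta_\ell(\pi(u))-m(u,v)$ for $u\in U$. By (13), $\omega$ takes finitely many values, all at most $1/2$.

Let $\ell,\ell'$ be opposite. There are three kinds of sums to check. First, $\psi_v(\ell)+\psi_v(\ell')\le0$, by (12) and the triangle inequality for $m$. Second, by (14),
$$\psi_v(\ell)+\theta_{\ell'}(\pi(u))-m(u,v)\le\psi_u(\ell)+\theta_{\ell'}(\pi(u))\le0 .$$
Third, again by (14),
$$\theta_\ell(\pi(u))+\theta_{\ell'}(\pi(u'))\le\theta_\ell(\pi(u))-\theta_\ell(\pi(u'))\le m(u,u')\le m(u,v)+m(u',v).$$

So the Claim applies, and we take its point as $\pi(v)$. By (14), $d(\pi(u),\pi(v))\le m(u,v)$ for $u\in U$, and all three conditions are maintained. At the end $\theta_{\ell_s}(\pi(s))\ge1/2$, that is, $d(x_s,\pi(s))\le3/2$. •

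**Metrics.** Let $\mu$ be a rational metric of dimension at most 2. Multiplying $\mu$ by a positive number does not affect Theorem 2. We use three published results.

(a) Some multiple of $\mu$ is the restriction of the path metric of a finite *frame* $\Gamma$ [Ka5]. A frame is a connected bipartite graph without isometric cycles longer than 4, whose edges can be oriented so that opposite edges of each 4-cycle are parallel.

(b) For each maximal subgraph $K_{2,j}$ $(j\ge2)$ of a frame $\Gamma$, attach the cone over this subgraph. Call its apex a *centre*, and call the vertices of $\Gamma$ *corners*. Identify each triangle with the fundamental chamber of the affine case, with the centre at $(1/2,1/2)$. Give every edge of $\Gamma$ length 1. The resulting complex $K$, with the intrinsic $\ell_1$-metric, is the tight span of the path metric of $\Gamma$ [Ka4]. In particular, $K$ contains that metric, and a nonexpansive map into $K$ from part of a semimetric space extends to the whole space. With Euclidean triangles, $K$ is CAT(0) [Che]. So it is simply connected, and the links of its corners have no cycles shorter than 8.

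(c) Let a connected, simply connected two-dimensional simplicial complex have its vertices properly coloured with three colours. Suppose that the links of the vertices of one colour are complete bipartite graphs with both sides of size at least 2, and that all other links are generalized quadrangles. Then the complex is a building of our affine type. This is a case of Tits' local characterization [Ti2]; see also [Ro, Chapter 4].

**(4.3)** *Some positive multiple of $\mu$ has a model.*

*Proof.* Scale $\mu$ as in (a). The centres and the two colour classes of $\Gamma$ give a 3-colouring of $K$. We enlarge $K$ by three operations.

1. Attach a pendant edge at a corner.
2. Let $p,p'$ be corners at distance at least 6 (possibly infinite) in the link of a corner $u$. Attach along the path $pup'$ a unit square, with a new fourth corner and a new centre.
3. Add a new corner to one side of the link of a centre. Make it adjacent to the centre and to all corners of the other side, and fill in the resulting triangles.

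Each operation preserves the colouring. It attaches a contractible piece along a tree, so the complex remains simply connected. The links of centres remain complete bipartite. Operation 2 adds a path of length 2 between $p$ and $p'$ in the link of $u$. Every other change to the link of an old corner adds only an isolated vertex or a pendant path, and the links of new corners are trees. So no cycle shorter than 8 appears in the link of a corner.

Each operation also admits a retraction onto the previous complex that does not increase the $\ell_1$-lengths of paths. In the first, collapse the new edge. In the third, fold the new corner onto an old corner of the same side. In the second, place $u$ at the origin of $[0,1]^2$, and send $(\alpha,\beta)$ to $((\alpha-\beta)^+,(\beta-\alpha)^+)$.

Operations 1 and 2 can create an 8-cycle in the link of any corner. Operation 3 followed by operation 2 can perform any join in such a link. We carry out countably many operations, so that every corner ever created receives an 8-cycle in its link, and every two vertices of different colours in that link come within distance 3. By (4.1) and (c), the union $X$ is a building.

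Let $x_s$ be the corner representing $s$, and put $r_s:=0$. Let $o$ be any corner of $K$, and let $r$ be an integer not less than the diameter of $K$.

A segment from $x_s$ to $x_t$ meets finitely many chambers of its apartment, so it is present at a finite stage. Retracting it to $K$ shows that $d(x_s,x_t)\ge\mu(st)$, which is (5). To obtain (6), extend the map $s\mapsto x_s$ to a nonexpansive map $V\to K$, using (b). The inclusion of $K$ in $(X,d)$ is nonexpansive by (2.1). •

Together with Section 3, (4.2) and (4.3) prove Theorem 2.

## 5. Lower bounds

Let $\mu$ be as in Theorem 3. We first single out two commodities.

**(5.1)** *There are distinct terminals $s_1,t_1,s_2,t_2$, and a positive function $y$ on them, such that $y(s)+y(t)\ge\mu(st)$ for all six pairs, with equality exactly for $s_1t_1$ and $s_2t_2$.*

*Proof.* If $H$ is not complete multipartite, it has an edge $s_1t_1$ and a third vertex $t_2$ adjacent to neither end. Let $s_2$ be a neighbour of $t_2$. Put $y(s_1)=y(t_1)=1/2$, $y(s_2)=3/4$ and $y(t_2)=1/4$.

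A metric of dimension at least 2 violates the four-point condition. So there are four terminals for which $\mu(s_1t_1)+\mu(s_2t_2)$ exceeds the weights of both other pairings. Put
$$y(s_i)=\mu(s_it_i)/2+\xi_i,\qquad y(t_i)=\mu(s_it_i)/2-\xi_i .$$
The four strict inequalities confine each of $\xi_1+\xi_2$ and $\xi_1-\xi_2$ to a nonempty open interval. So they can be satisfied. Then
$$2y(s_1)+\mu(s_2t_2)>\mu(s_1s_2)+\mu(s_1t_2)\ge\mu(s_2t_2),$$
whence $y(s_1)>0$. The other three values are positive for the same reason. •

Let $G_0$ be a graph disjoint from $T$, with all capacities equal to 2. Let $\beta$ and $\gamma$ be functions on $VG_0$ with even integer values, each with sum 0. Put $b_1:=(\beta+\gamma)/2$ and $b_2:=(\beta-\gamma)/2$. We form a network by adding edges of cost 0. For $i=1,2$, a vertex $v$ gets an edge of capacity $|b_i(v)|$ to $s_i$ if $b_i(v)>0$, and to $t_i$ if $b_i(v)<0$. All other terminals are isolated.

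Fix an orientation of $G_0$. For a real function $g$ on its edges, let $\operatorname{div}_g(v)$ be the outflow minus the inflow at $v$. Call a pair $g,h$ *feasible* if

$$\operatorname{div}_g=\beta,\qquad\operatorname{div}_h=\gamma,\qquad|g|\le2,\qquad|h|\le2. \tag{15}$$

**(5.2)** *Suppose that a feasible pair exists. Then every feasible pair yields a maximum multiflow $f$ with $\zeta^f\le\max\{|g|,|h|\}$ on $EG_0$, which can be chosen integral if $g$ and $h$ are even. Conversely, every maximum multiflow $f$ yields a feasible pair with $\max\{|g|,|h|\}\le\zeta^f$.*

*Proof.* By (5.1), the value of a multiflow is at most $\sum_sy(s)c_s$, where $c_s$ is the total capacity at $s$. Equality holds exactly when only $s_1$–$t_1$ and $s_2$–$t_2$ paths are used, and the edges at each terminal are saturated by the paths that end there.

Given a feasible pair, the functions $f_1=(g+h)/2$ and $f_2=(g-h)/2$ have divergences $b_1$ and $b_2$, and $|f_1|+|f_2|=\max\{|g|,|h|\}$. Decompose them into paths and discard the cycles. The resulting multiflow attains the bound.

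Every maximum multiflow therefore attains the bound. Its two commodities give net flows $f_1,f_2$ on $G_0$ with divergences $b_1,b_2$. Take $g=f_1+f_2$ and $h=f_1-f_2$. •

A *$g$-link* between vertices $u$ and $v$ is a path $uwv$ of cost 0, where $w$ is a new vertex of degree 2. With it we add 4 to $\gamma(w)$, and $-2$ to each of $\gamma(u)$ and $\gamma(v)$. By (15), $h$ must send 2 units from $w$ to each of $u$ and $v$, and this exactly accounts for the added divergences. Thus a $g$-link transmits any amount of $g$ in $[-2,2]$, and in effect none of $h$. An *$h$-link* is defined in the same way, with $\beta$ in place of $\gamma$.

Now take a set of *rows* and a set of *columns*, each divided into *groups*. Take also a set of *entries*, each belonging to one row and one column, so that no row or column is empty. We build $G_0$ as follows.

- Each entry is a separate edge of cost 1.
- Each group of rows has a source and a sink. We add 2 to $\beta$ at the source and $-2$ at the sink.
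- Each row is a chain from the source of its group, through its entries in some order, to the sink. Consecutive members of the chain are connected by $g$-links.
- Columns are treated likewise, with $\gamma$ and $h$-links.

In a feasible pair, $g$ has a constant value $g_i$ along row $i$, and $h$ has a constant value $h_j$ along column $j$. These values lie in $[-2,2]$ and have sum 2 in every group. Conversely, any such values give a feasible pair. By (5.2), they yield a maximum multiflow of cost at most

$$\sum_{\text{entries }(i,j)}\max\{|g_i|,|h_j|\}. \tag{16}$$

**(5.3)** *For every $1/k$-integral carrier $c'$ there are numbers $g'_i,h'_j\ge0$, with sum 2 in every group, such that*
$$ac'\ge\sum_{\text{entries }(i,j)}\big(g'_i+h'_j-k\,g'_ih'_j\big).$$

*Proof.* Apply (5.2) to a maximum multiflow carried by $c'$. The minimum of $c'$ over the entries of row $i$ is a multiple of $1/k$, and it is at least $|g_i|$. So in each group these minima have sum at least 2. Decrease them to nonnegative multiples $g'_i$ of $1/k$ with sum 2, and define $h'_j$ likewise.

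On an entry $(i,j)$ we have $c'\ge g'_i+h'_j-\min\{g'_i,h'_j\}$. Moreover $\min\{g'_i,h'_j\}\le k\,g'_ih'_j$, since a nonzero value is at least $1/k$. •

*Proof of Theorem 3.* (i) Take one group of $n$ rows, one group of $n$ columns, and all $n^2$ entries. Putting $g_i=h_j=2/n$ in (16) gives $\operatorname{opt}(N)\le2n$. By (5.3), every $1/k$-integral carrier costs at least $4n-4k$. Choose $n>2k/\varepsilon$.

(ii) A *unique game* consists of a bipartite graph with $m$ edges and no isolated vertices, a set of labels, and a permutation $\sigma_{uv}$ of the labels for each edge $uv$, with $u$ on the left. A labelling of the vertices *satisfies* $uv$ if $\sigma_{uv}$ takes the label of $u$ to that of $v$. Khot's conjecture [Kh] asserts that, for every $\eta>0$, it is NP-hard to distinguish games in which $(1-\eta)m$ edges can be satisfied from games in which at most $\eta m$ can.

Give each left vertex a group of rows, and each right vertex a group of columns, indexed by the labels. For each edge $uv$ and label $i$, create an entry in row $(u,i)$ and column $(v,\sigma_{uv}(i))$.

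A labelling selects one row or column from each group. Give these the value 2, and all others the value 0. By (16) we get an integral maximum multiflow that costs at most 2 per satisfied edge and 4 per unsatisfied edge. For a game of the first kind this is at most $2(1+\eta)m$.

For a game of the second kind, take any $1/k$-integral carrier and apply (5.3). Label the vertices independently, with probabilities $g'/2$ and $h'/2$. The sum of $g'_ih'_j$ over the entries is four times the expected number of satisfied edges, so it is at most $4\eta m$. Each of $g'_i$ and $h'_j$ has sum $2m$ over the entries. Hence the carrier costs at least $4(1-k\eta)m$.

The ratio of the two bounds tends to 2 as $\eta\to0$. •

*Proof of Theorem 1.* The price is 1 for complete multipartite graphs by [Ka1]. It is 1 for tree metrics by the Remark in Section 3 and (3). It is infinite for weights that are not flat, by [Ka2] and [Hi1]. In the remaining cases it is at most 2 by Theorem 2 and (3), and at least 2 by Theorem 3(i). The last assertion was derived in the Introduction. •

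## 6. Algorithm

We now prove Theorem 4. Fix $H$ with (P), and put $n:=|VG|$.

**Reduction of the capacities.** Solve (2) by linear programming, and let $f$ be an optimal solution that uses a polynomial number $j$ of paths. Let $f^0$ be obtained by rounding all path values down. Put
$$f':=f-f^0,\qquad c^0:=\min\{c-\zeta^{f^0},\,j\}.$$
Then $f'$ is a maximum multiflow for $c^0$, since otherwise $f$ could be increased. Suppose that $c'$ is a half-integral carrier for $c^0$ of cost at most $2a(f')$. Then $\zeta^{f^0}+c'$ is a half-integral carrier for $c$ of cost at most $2a(f)$. So we may assume that $\Lambda$ is bounded by a polynomial in $n$.

**Reduction to one minimization.** We use the model (4.2). For an integer $q\ge0$, let $\Phi_{q,b}$ be the function (8) for this model dilated by the factor $2q$. That is, $x_s$ has coordinates $(2q,2q)$, while $r_s=3q$ and $r=q$. Since $X$ is a cone, (3.2) gives, for $q\ge1$,

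$$\min_\pi\Phi_{q,b}(\pi)=\max_{0\le z\le2c}\big(2qF(z)-bz\big). \tag{17}$$

For integral $b$ this number is half-integral, by (3.3). Each extreme $z$ attains the maximum for both $(q,b)$ and $(q+1,b)$, for some large $q$ and some integral $b$. Hence $F(z)$ is a multiple of $1/4$ for every extreme $z$.

Number the edges $e_1,\dots,e_m$, and put
$$B:=4\Lambda,\qquad b(e_i):=B^ma(e_i)+B^{i-1},\qquad q:=4bc+1.$$
By (3.1), the maximum of $F$ is $\nu(c)$. Throughout the box, $0\le bz\le2bc<q/2$. So the maximum in (17) is attained at an extreme $z$ that has $F(z)=\nu(c)$ and, subject to this, the least $bz$.

By (3.4), the numbers $2z(e_i)$ are integers less than $B$. Therefore this $z$ also has the least $az$ among the extreme vectors with $F(z)=\nu(c)$. By (11), applied to an optimal solution of (2), we have $az\le2\operatorname{opt}(N)$. Furthermore, the numbers $2z(e_i)$ are the last $m$ digits of $2bz$ in base $B$. Hence $z$ can be read off from $\nu(c)$ and the value (17), and $\min\{z,c\}$ is the required carrier.

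It remains to minimize $\Phi_{q,b}$ exactly.

**Access to the building.** The quadrangle may be infinite, so we construct only the part that we need. We keep a finite bipartite graph without cycles shorter than 8, initially $\Delta_0$. A point of $X$ is stored as an edge of this graph together with its coordinates. The only access that we require is to find an apartment containing two given points, that is, an 8-cycle through two given edges.

This is done as follows. After at most one join, the two edges are at distance at most 3, so they lie on a path of length at most 5. Extend this path to length exactly 5 by new pendant vertices. If its ends are at distance 5, join them. Otherwise they are already connected by a path of length at most 3. As there is no cycle shorter than 8, the two paths then form an 8-cycle.

Each request adds a bounded number of vertices, and gives no two old vertices a new common neighbour. By (4.1), the graph present at any moment extends to a quadrangle $\Delta$ as in Section 4. All computations made so far are then valid in the cone over this $\Delta$. The estimates below do not depend on $\Delta$.

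Call a potential *half-integral* if its coordinates are half-integral.

**(6.1)** *Given integral $q,b$ and a half-integral potential $\pi_0$, one can in polynomial time either find a half-integral potential with a smaller value of $\Phi:=\Phi_{q,b}$, or establish that $\pi_0$ minimizes $\Phi$.*

*Proof.* The space $(X,d_E)$ is the Euclidean cone over a metric graph of girth $2\pi$, so it is a complete CAT(0) space [BH]. The same holds for the space of potentials with the product metric
$$D(\pi,\pi')^2:=\sum_vd_E(\pi(v),\pi'(v))^2 .$$

Suppose that $\pi_0$ is not optimal. By convexity, $\Phi$ decreases as soon as we move from $\pi_0$ towards a better potential. So some cell containing $\pi_0$ has better potentials arbitrarily close to $\pi_0$. Minimize $\Phi$ over the part of this cell in which each coordinate is within 1 of its value at $\pi_0$. The added constraints have the form (10) with $k=2$. By the proof of (3.3), we obtain a potential $\pi^*$ with

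$$\Phi(\pi^*)\le\Phi(\pi_0)-1/4,\qquad D(\pi_0,\pi^*)^2\le2n. \tag{18}$$

Write $\Phi=\varphi_1+\dots+\varphi_J$, with one term for each edge and one for each summand of $R$. Every term is convex, and is Lipschitz with constant $\kappa:=2\Lambda$ by (2.1). Put $\lambda:=1/(24J^2\kappa^2)$.

The *proximal step* for $\varphi_j$ replaces $\pi$ by the minimizer $\pi'$ of $\varphi_j(\cdot)+D(\pi,\cdot)^2/(2\lambda)$. Comparison with $\pi$ itself gives $D(\pi,\pi')\le2\lambda\kappa$. We also have the standard inequality for proximal steps in complete CAT(0) spaces (see [Ba]):

$$2\lambda\big(\varphi_j(\pi')-\varphi_j(\pi^*)\big)\le D(\pi,\pi^*)^2-D(\pi',\pi^*)^2 . \tag{19}$$

A term $\varphi_j$ involves only two points of $X$, of which one may be fixed. By (2.1) and (9), retracting onto an apartment that contains these two points does not increase the function being minimized. So the step can be computed in that apartment, as a convex quadratic program of constant size.

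After each step we round the new coordinates down to multiples of a number $\eta\le\lambda\kappa/2$. This keeps each point in its chamber and moves the potential by at most $2\eta$.

A *round* applies these steps for $j=1,\dots,J$. Starting at $\pi_0$, we perform $I:=16n/\lambda+1$ rounds. Within a round the potential moves by at most $3J\lambda\kappa$. Its distance from $\pi^*$ therefore never exceeds $S:=2n+3IJ\lambda\kappa$. Choose $\eta$, with $1/\eta$ a polynomially bounded integer, so that $4J\eta(S+\eta)\le\lambda/8$. Then the roundings in one round increase $D(\cdot,\pi^*)^2$ by at most $\lambda/8$.

Suppose that a round starts at a potential $\pi$ with $\Phi(\pi)\ge\Phi(\pi_0)$. Sum (19) over the round, and use (18) and the Lipschitz bound. We find that the round decreases $D(\cdot,\pi^*)^2$ by at least
$$2\lambda\big(1/4-3J^2\lambda\kappa^2\big)-\lambda/8=\lambda/8 .$$
By (18), this cannot happen in all $I$ rounds. Consequently, if no round starts with a value below $\Phi(\pi_0)$, then $\pi_0$ is optimal.

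Otherwise we have found a potential $\pi$ with $\Phi(\pi)<\Phi(\pi_0)$. Minimize $\Phi$ over a cell containing $\pi$; this is a linear program of polynomial size. Take a piece of the subdivision (10) that contains the solution, and find an optimal vertex of this piece. By the proof of (3.3), it is half-integral. •

**Scaling.** We insert the binary digits of $q$ and $b$ one position at a time. We begin with $q=0$ and $b=0$, for which the potential $\pi\equiv o$ is optimal.

Suppose that a half-integral $\pi$ minimizes $\Phi_{q',b'}$. Its dilation by the factor 2 minimizes $\Phi_{2q',2b'}$. Now insert the next digits. Each $b(e)$ changes by at most 1, each $x_s$ moves a distance of at most 4, each $r_s$ changes by at most 3, and $r$ changes by at most 1. So the function changes everywhere by at most $10\Lambda n$, and the dilated potential is within $20\Lambda n$ of the new optimum.

Each successful application of (6.1) gains at least $1/2$. Hence $O(\Lambda n)$ applications suffice for each position. There are polynomially many positions, and $\Lambda$ is polynomially bounded. This proves Theorem 4. •
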